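\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}

\begin{document}
\title{On the number of crossings of order statistics under different Archimedean copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two samples of size $n$ have the same marginal distributions but different Archimedean survival copulas, with nonnegative dependence. We compare the survival functions of their $k$th order statistics, $2\le k\le n-1$. For identically distributed components, these functions cross at most once within the Clayton family and within the Gumbel family, for all $k$ and $n$ and every pair of parameters. An explicit inequality decides whether they cross or are ordered. Within the Ali--Mikhail--Haq, Frank and Joe families, the number of crossings is unbounded as $k$, $n$ and the parameters vary. Under the Gumbel copula with a common exponential marginal, the order statistics increase with the dependence parameter in the star order. For heterogeneous proportional hazards under Gumbel copulas, we prove that there is at most one crossing when $k=2$. Finally, Yu's star ordering between homogeneous and heterogeneous exponential samples holds for all $k$ and $n$ under a common Gumbel copula with parameter $\theta>1$ if and only if $\theta\ge2$.
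\end{abstract}

\section{Introduction}

Write $X_{1:n}\le\cdots\le X_{n:n}$ for the order statistics of the lifetimes $X_1,\dots,X_n$. A system that stops at its $k$th component failure has lifetime $X_{k:n}$. The cases $k=1$ and $k=n$ are the series and parallel systems, and $k=2$ is the fail-safe system. If the $X_i$ are bids in a second-price reverse auction, then $X_{2:n}$ is the payment. In both settings one wants to know how $X_{k:n}$ responds to heterogeneity and to dependence.

Much is known about heterogeneity. \citet{PP} compared order statistics of independent exponential samples whose rates are ordered by majorization. \citet{BP} found the exact condition for the usual stochastic order between a heterogeneous and a homogeneous sample, and \citet{Pal} did so for the hazard rate order when $k=2$. \citet{Yu} proved that every order statistic of the heterogeneous sample is the larger one in the star order. \citet{BZ} survey this area.

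The effect of dependence is well understood for the two extremes. A pointwise larger survival copula gives a stochastically larger minimum, and there is a dual statement for the maximum. \citet{LF} used this to compare extremes under different Archimedean copulas. \citet{AHO} allow different generators for series and parallel systems, and treat intermediate order statistics under a common copula. For identically distributed components, \citet{Tor} expands the difference between the dependent and independent reliability functions in a Legendre series, and notes that these differences sum to zero over $k$. As far as we know, the number of sign changes of such a difference has not been determined for the classical Archimedean families and general $k$ and $n$.

Our starting point is the paper of \citet{DK} on second-order statistics from exponentiated location-scale (ELS) samples. They ask what happens when the two samples have different Archimedean copulas. Their Theorems 3.15--3.18 state that, under further conditions, the sample with the larger copula has the stochastically larger second-order statistic. The argument compares two survival functions term by term, but one term has a negative coefficient, and the conclusion can fail even for identical marginals (Counterexample \ref{cex}). So their question is still open. We answer it for the Clayton and Gumbel families with identical marginals and every intermediate $k$, and in part for heterogeneous marginals.

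\subsection{The model, the results and plan of the paper}

Let $\psi(t)=\E e^{-tV}$ be the Laplace transform of a positive random variable $V$, called the frailty, and let $\phi=\psi^{-1}$. A vector $\bm X$ with continuous marginal survival functions $\bar F_i$ is said to have generator $\psi$ if
\begin{equation}\label{model}
\Prob(X_1>x_1,\dots,X_n>x_n)=\psi\Big(\sum_{i=1}^n\phi(\bar F_i(x_i))\Big).
\end{equation}
Given $V$, the components can then be taken independent, with survival functions $e^{-V\phi(\bar F_i)}$ \citep{MO}. Independence corresponds to $\psi(t)=e^{-t}$. The five classical families are listed below. In each of them the copula increases with $\theta$ \citep{Nel}.
\begin{center}
\begin{tabular}{lll}
\hline
Family & $\psi_\theta(t)$ & Range\\
\hline
Gumbel & $\exp(-t^{1/\theta})$ & $\theta\ge1$\\
Clayton & $(1+t)^{-1/\theta}$ & $\theta>0$\\
Ali--Mikhail--Haq & $(1-\theta)/(e^t-\theta)$ & $0<\theta<1$\\
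Frank & $-\theta^{-1}\log\{1-(1-e^{-\theta})e^{-t}\}$ & $\theta>0$\\
Joe & $1-(1-e^{-t})^{1/\theta}$ & $\theta>1$\\
\hline
\end{tabular}
\end{center}

Our main result is a classification for identically distributed components. Among these five families, Gumbel and Clayton are exactly those in which the survival functions of $X_{k:n}$ at two parameter values never cross more than once (Theorems \ref{gumbel}, \ref{clayton} and \ref{discrete}). When they cross, stronger dependence lowers the reliability before a single switching time and raises it afterwards. We give a necessary and sufficient condition for that time to exist.

Section 2 collects definitions and lemmas. Subsection 3.1 proves the classification, and Subsection 3.2 treats heterogeneous components. Section 4 contains applications to reliability and auctions, and Section 5 concludes.

Throughout, $2\le k\le n-1$ and $m=n-k+1$. The words increasing and decreasing are meant in the weak sense.

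\section{Preliminaries}

\subsection{Stochastic orders}

\begin{definition}
For random variables $X$ and $Y$, write
\begin{itemize}
\item $Y\le_{st}X$ if $\bar F_Y\le\bar F_X$;
\item $Y\le_{icx}X$ if $\E g(Y)\le\E g(X)$ for all increasing convex $g$ for which the expectations exist;
\item $Y\le_*X$ (the star order) if both are positive and $F_X^{-1}(v)/F_Y^{-1}(v)$ is increasing in $v\in(0,1)$.
\end{itemize}
\end{definition}

The star order is transitive. It is unaffected by rescaling either variable or by raising both to the same positive power. It implies that $\bar F_X-\bar F_Y$ changes sign at most once, from negative to positive. We refer to \citet{SS} for these facts. The following three results are known. The first is the logarithmic form of a closure property of the dispersive order.

\begin{lemma}[\citealp{LT}; \citealp{SS}, Section 3.B]\label{closure}
Let $Y\le_*X$. If $V$ is independent of $X$ and $Y$, and $\log V$ has a log-concave density, then $Y/V\le_*X/V$.
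\end{lemma}

For $0<a<1$, let $V_a$ be the positive stable variable with $\E e^{-tV_a}=\exp(-t^a)$. It is the frailty of the Gumbel copula with $\theta=1/a$. The density $q_a$ of $\log V_a$ is smooth and positive on $\mathbb R$.

\begin{lemma}[\citealp{Sim}]\label{simon}
The density $q_a$ is log-concave if and only if $a\le1/2$.
\end{lemma}

\begin{lemma}[\citealp{Yam}]\label{yam}
An infinitely divisible law is unimodal if its L\'evy measure has density $\kappa(x)/|x|$, where $\kappa$ is increasing on $(-\infty,0)$ and decreasing on $(0,\infty)$.
\end{lemma}

\subsection{Order statistics and two analytic lemmas}

Let $\beta(w)$ be the probability of at least $m$ successes in $n$ independent trials with success probability $w$. Then $\beta'(w)$ is proportional to $w^{m-1}(1-w)^{k-1}$, so that
\begin{equation}\label{Sshape}
\beta''>0\ \text{ on }(0,w_*),\qquad \beta''<0\ \text{ on }(w_*,1),\qquad w_*=\frac{m-1}{n-1}.
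\end{equation}
This is the S-shape familiar from \citet{MS}. Let $E_1,E_2,\dots$ be independent standard exponential variables. The $k$th order statistic $Z$ of $E_1,\dots,E_n$ is distributed as $\sum_{j=m}^nE_j/j$. Hence
\[
\Prob(Z>z)=\beta(e^{-z})=\sum_{j=m}^nc_je^{-jz},\qquad c_j=\prod_{\substack{m\le i\le n\\ i\ne j}}\frac{i}{i-j}.
\]
If all marginals in \eqref{model} equal $\bar F$, conditioning on $V$ gives $\Prob(X_{k:n}>x)=h(\bar F(x))$, where
\begin{equation}\label{h}
h(u)=\E\,\beta\big(e^{-V\phi(u)}\big)=\sum_{j=m}^nc_j\,\psi(j\phi(u)).
\end{equation}
Our criteria are stated in terms of
\begin{equation}\label{rho}
\rho(s)=\sum_{j=m}^nc_j\,j^{s}.
\end{equation}
For $k=2$, this is $\rho(s)=n(n-1)^s-(n-1)n^s$. Termwise integration shows that $\rho(s)=\E Z^{-s}/\Gamma(1-s)>0$ for $s<1$. Also $\rho(1)=0$, since the density $f_Z$ of $Z$ vanishes at the origin.

The next lemma is needed for the Gumbel family. Its proof uses the standard complex-analytic method for recognizing generalized gamma convolutions \citep{Bon}. The factors under the product sign also occur in the Wiener--Hopf factorization of a spectrally negative stable process.

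\begin{lemma}\label{ggc}
Let $1<\theta<2$ and $\ell,\mu_m,\dots,\mu_n>0$. With removable singularities filled in, put
\[
G(z)=\frac{\log(z/\ell)}{z-\ell}\prod_{j=m}^n\frac{z-\mu_j}{z^\theta-\mu_j^\theta}.
\]
There are a random variable $\eta\ge0$ and a decreasing function $\kappa\ge0$ on $(0,\infty)$ such that
\[
\E e^{-s\eta}=\frac{G(\ell+s)}{G(\ell)}=\exp\Big(-\int_0^\infty(1-e^{-sx})\frac{\kappa(x)}{x}\,dx\Big),\qquad s\ge0.
\]
\end{lemma}

\begin{proof}
Use principal branches on $\mathbb C\setminus(-\infty,0]$. As $\theta<2$, the only solution of $z^\theta=\mu_j^\theta$ in this domain is $z=\mu_j$. So $G$ is holomorphic and has no zeros there. The holomorphic function
\[
J(z)=-\frac{G'(z)}{G(z)}=\frac1{z-\ell}-\frac1{z\log(z/\ell)}+\sum_{j=m}^n\Big(\frac{\theta z^{\theta-1}}{z^\theta-\mu_j^\theta}-\frac1{z-\mu_j}\Big)
\]
extends continuously to each side of $(-\infty,0)$. Uniformly in the argument of $z$, it is $O(1/|z|)$ at infinity and $o(1/|z|)$ at zero. Cauchy's formula on a keyhole contour gives $J(z)=\int_0^\infty\tau(t)(z+t)^{-1}dt$ for $z>0$, where
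\[
\tau(t)=-\frac{\operatorname{Im}J(-t+\mathrm i0)}{\pi}
=\frac1{t\{\log^2(t/\ell)+\pi^2\}}+\sum_{j=m}^n\frac{\theta\mu_j^\theta t^{\theta-1}\sin(\pi(\theta-1))}{\pi\,|\mu_j^\theta+t^\theta e^{\mathrm i\pi(\theta-1)}|^2}.
\]
The function $\tau$ is positive and integrable. Therefore $\kappa(x)=\int_0^\infty e^{-(\ell+t)x}\tau(t)\,dt$ is decreasing and $O(e^{-\ell x})$, and $\kappa(x)/x$ is the L\'evy density of a nonnegative infinitely divisible variable $\eta$ with no drift. Finally, $J(\ell+s)=\int_0^\infty e^{-sx}\kappa(x)\,dx$. Integrating in $s$ gives the formula.
\end{proof}

The last lemma is needed for the Clayton family.

\begin{lemma}\label{zeros}
Let $d,A,B>0$. Any function that differs from $v^{-d}e^v(A-Bv)$ by an affine function has at most three zeros in $(0,\infty)$.
\end{lemma}

\begin{proof}
The second derivative of such a function is $v^{-d-2}e^v\{(v-d)^2+d\}\{A-B\Phi(v)\}$, where
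\[
\Phi(v)=v+\frac{2v(v-d)}{(v-d)^2+d},\qquad
\Phi'(v)=\frac{(v-d)^4+4d(v-d)+3d^2}{\{(v-d)^2+d\}^2}.
\]
The numerator of $\Phi'$ is strictly convex, and its minimum over $\mathbb R$ is $3(d^2-d^{4/3})$. So $\Phi$ is strictly increasing if $d\ge1$. If $d<1$, the numerator equals $d^4-d^2<0$ at $v=0$, so $\Phi$ first decreases and then strictly increases on $(0,\infty)$. Since $\Phi(0)=0<A/B$, the equation $\Phi(v)=A/B$ has at most one positive solution in either case. Rolle's theorem completes the proof.
\end{proof}

\section{Main results}

\subsection{Homogeneous case}

In this subsection, all components of $\bm X$ and $\bm Y$ have one continuous distribution. It is arbitrary unless specified, so any ELS distribution is allowed. The vectors have generators $\psi_1$ and $\psi_2$, respectively. Let $h_1$ and $h_2$ be the corresponding functions \eqref{h}, and put $D=h_1-h_2$.

\begin{definition}
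The comparison \emph{switches once} if there is $u_*\in(0,1)$ such that $D<0$ on $(u_*,1)$ and $D>0$ on $(0,u_*)$.
\end{definition}

In that case $X_{k:n}$ is less reliable than $Y_{k:n}$ until the component reliability falls to $u_*$, and more reliable afterwards. We begin with the Gumbel family.

\begin{theorem}\label{gumbel}
Let $\psi_1$ and $\psi_2$ be Gumbel generators with $\theta_1>\theta_2\ge1$.
\begin{itemize}
\item[(i)] If the common marginal is exponential, then $Y_{k:n}\le_*X_{k:n}$.
\item[(ii)] If $\rho(1/\theta_1)>\rho(1/\theta_2)$, the comparison switches once. This is always so when $\theta_2=1$. Otherwise $D>0$ on $(0,1)$, and $X_{k:n}\ge_{st}Y_{k:n}$.
\end{itemize}
\end{theorem}

\begin{proof}
Take standard exponential marginals and write $a=1/\theta\in(0,1]$. All indices in this proof range over $m,\dots,n$. By \eqref{h}, the $k$th order statistic has survival function and density
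\[
S_a(y)=\sum_jc_je^{-j^ay},\qquad f_a(y)=\sum_jc_jj^ae^{-j^ay}.
\]
For $a<1$, put $K_a(y,x)=(ay)^{-1}q_a(\log x-a^{-1}\log y)$. This is $x/(ay)$ times the density of $y^{1/a}V_a$ at $x$. Differentiating the Laplace transform of $y^{1/a}V_a$ gives
\begin{equation}\label{kernel}
\int_0^\infty e^{-jx}K_a(y,x)\,dx=j^{a-1}e^{-j^ay}.
\end{equation}
Thus $f_a(y)=\int_0^\infty f_Z(x)K_a(y,x)\,dx>0$, while $f_1=f_Z$. We may therefore define
\[
Q_a(y)=\frac1{f_a(y)}\sum_jc_jj^a(\log j)\,e^{-j^ay},\qquad y>0.
\]
Since $c_m>0$ and $c_{m+1}<0$,
\begin{equation}\label{tail}
Q_a(y)\to\log m\ \text{ as }y\to\infty,\qquad Q_a(y)<\log m\ \text{ for all large }y.
\end{equation}
The main task is to show that $Q_a$ is increasing. The ranges $a\le1/2$ and $a>1/2$ need different arguments.

\emph{Step 1: $0<a\le1/2$.} Frullani's formula $\log j=\int_0^\infty(e^{-z}-e^{-jz})z^{-1}dz$ gives
\[
Q_1(x)=\int_0^\infty\Big(e^{-z}-\frac{f_Z(x+z)}{f_Z(x)}\Big)\frac{dz}z .
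\]
The density $f_Z(x)$ is proportional to $e^{-mx}(1-e^{-x})^{k-1}$, which is log-concave. Hence $Q_1$ is increasing. By \eqref{kernel}, $Q_a(y)$ is the mean of $Q_1$ under the probability density $x\mapsto f_Z(x)K_a(y,x)/f_a(y)$. By Lemma \ref{simon}, $K_a(y',x)/K_a(y,x)$ is increasing in $x$ whenever $y'>y$. These probability densities therefore increase stochastically with $y$, and $Q_a$ is increasing.

\emph{Step 2: $1/2<a<1$.} Here $q_a$ is not log-concave. We show instead that each level crossing of $Q_a$ is a turning point of a unimodal density. Put $\mu_j=j^a$, fix $\ell\in(0,\mu_m)$, and let $\nu_j=\mu_j-\ell>0$. Take $G$ and $\eta$ from Lemma \ref{ggc} with $\theta=1/a$, and let $\xi=\sum_jE_j/\nu_j$ be independent of $\eta$. The L\'evy density of $\xi$ is $x^{-1}\sum_je^{-\nu_jx}$. By Lemma \ref{yam}, $\xi-\eta$ is unimodal.

The density of $\xi$ on $(0,\infty)$ is $f_\xi(x)=(\prod_i\nu_i)\sum_je^{-\nu_jx}\prod_{i\ne j}(\mu_i-\mu_j)^{-1}$. Also $\E e^{-\nu_j\eta}=G(\mu_j)/G(\ell)$. So the density of $\xi-\eta$ at $y>0$ is
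\[
g(y)=\E f_\xi(y+\eta)=\frac{\prod_i\nu_i}{G(\ell)}\sum_j\frac{G(\mu_j)\,e^{-\nu_jy}}{\prod_{i\ne j}(\mu_i-\mu_j)}.
\]
Since $\mu_j^\theta=j$,
\[
G(\mu_j)=\frac{\log(\mu_j/\ell)}{\nu_j}\cdot\frac{a\mu_j}{j}\prod_{i\ne j}\frac{\mu_i-\mu_j}{i-j}.
\]
Moreover, $j^{-1}\prod_{i\ne j}(i-j)^{-1}=c_j/\prod_ii$. Hence, for a constant $C>0$,
\[
-g'(y)=C\sum_jc_j\mu_j\log(\mu_j/\ell)\,e^{-\nu_jy}=Ce^{\ell y}f_a(y)\{aQ_a(y)-\log\ell\}.
\]
By unimodality, there are no points $y_0<y_1$ with
\begin{equation}\label{forbid}
aQ_a(y_0)>\log\ell>aQ_a(y_1).
\end{equation}
Suppose that $Q_a(y_0)>Q_a(y_1)$ for some $y_0<y_1$. By \eqref{tail}, we may enlarge $y_1$ if necessary so that also $Q_a(y_1)<\log m$. Then \eqref{forbid} holds for some $\ell\in(0,\mu_m)$, a contradiction. So $Q_a$ is increasing.

\emph{Step 3.} For $0<a<1$, the function $Q_a$ is analytic, and it is nonconstant by \eqref{tail}. It is therefore strictly increasing. We now differentiate quantiles with respect to the parameter, as in \citet{SM}. Define $y_a(v)$ by $S_a(y_a(v))=1-v$. Since $\partial_aS_a(y)=-yf_a(y)Q_a(y)$, we have $\partial_a\log y_a(v)=-Q_a(y_a(v))$. With $a_i=1/\theta_i$,
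\[
\log\frac{y_{a_1}(v)}{y_{a_2}(v)}=\int_{a_1}^{a_2}Q_a(y_a(v))\,da .
\]
This is strictly increasing in $v$, which proves (i).

Since $f_a(0)=\rho(a)$, the ratio $y_{a_1}(v)/y_{a_2}(v)$ tends to $\rho(a_2)/\rho(a_1)$ as $v\downarrow0$. Since $-\log S_a(y)\sim m^ay$ as $y\to\infty$, the ratio tends to $m^{a_2-a_1}>1$ as $v\uparrow1$. So it passes through $1$ exactly once if $\rho(a_1)>\rho(a_2)$, and always exceeds $1$ otherwise. At $y=y_{a_2}(v)$, the difference $D(e^{-y})=S_{a_1}(y)-S_{a_2}(y)$ has the sign of $y_{a_1}(v)-y_{a_2}(v)$. This proves (ii).
\end{proof}

The theorem extends to power families built on other generators, such as the Clayton generator.

\begin{corollary}
Let $\psi$ have frailty $V$, where $\log V$ has a log-concave density. If $\psi_i(t)=\psi(t^{1/\theta_i})$ with $\theta_1>\theta_2\ge1$, then $D$ changes sign at most once.
\end{corollary}

\begin{proof}
Take a Gumbel vector with parameter $\theta_i$ and standard exponential marginals, and divide it by an independent copy of $V$. The result has generator $\psi_i$ and marginal survival function $\psi$. Now apply Theorem \ref{gumbel}(i) and Lemma \ref{closure}.
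\end{proof}

\begin{example}
Let $k=2$ and $n=10$. Then $9^{-s}\rho'(s)=10\log9-9(10/9)^s\log10$ is decreasing in $s$ and positive at $s=1/2$. So $X_{2:10}\ge_{st}Y_{2:10}$ for Gumbel copulas with $\theta_1>\theta_2\ge2$. For $\theta_2=1$, the survival functions cross exactly once.
\end{example}

Next, we compare a general class of frailty models with independence. The class includes gamma, inverse Gaussian and lognormal frailties. Gamma frailties give the Clayton family.

\begin{theorem}\label{indep}
Let $\psi_1$ have frailty $V$, where $\log V$ has a positive, continuously differentiable and strictly log-concave density $q$ on $\mathbb R$. Let $\psi_2(t)=e^{-t}$. Then the comparison switches once.
\end{theorem}

\begin{proof}
Here $h_2=\beta$. Fix $u_0\in(0,1)$ and put $g(w)=\beta(w)-\beta(u_0)-\beta'(u_0)(w-u_0)$. There is $w_1\in[0,1]$ such that $g\ge0$ on $(0,w_1)$ and $g\le0$ on $(w_1,1)$. Indeed, if $u_0\le w_*$, then by \eqref{Sshape} $g$ is nonnegative on $[0,w_*]$ and concave on $[w_*,1]$. The other case is symmetric.

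For $u=\psi_1(e^s)$, we have $\E\exp(-Ve^s)=u$, and hence
\[
\Psi(s):=\int_{\mathbb R}g(\exp(-e^x))\,q(x-s)\,dx=h_1(u)-\beta(u_0)-\beta'(u_0)(u-u_0).
\]
Let $s_0$ correspond to $u_0$, so that $\Psi(s_0)=D(u_0)$. If $u_0$ is near $0$, then $g(1)>0$, so $g\ge0$ throughout and $D(u_0)>0$. If $u_0$ is near $1$, then $g(0)<0$, and similarly $D(u_0)<0$.

Now suppose $D(u_0)=0$. As $g$ is a nonzero polynomial, $w_1$ lies in $(0,1)$, say $w_1=\exp(-e^{x_1})$. The function $q'$ is integrable and $\sigma=-q'/q$ is strictly increasing. Using $\Psi(s_0)=0$, we obtain
\[
\Psi'(s_0)=\int_{\mathbb R}g(\exp(-e^x))\{\sigma(x-s_0)-\sigma(x_1-s_0)\}\,q(x-s_0)\,dx>0.
\]
Since $\Psi'(s_0)=D'(u_0)e^{s_0}\psi_1'(e^{s_0})$, it follows that $D'(u_0)<0$. This holds at every zero of $D$ in $(0,1)$, so there is exactly one.
\end{proof}

\begin{counterexample}\label{cex}
Let $n=3$, $k=2$, $\psi_1(t)=(1+t)^{-1}$ and $\psi_2(t)=e^{-t}$. Then
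\[
D(u)=\frac{3u}{2-u}-\frac{2u}{3-2u}-(3u^2-2u^3)=\frac{u(1-u)^2(1-2u)(5-2u)}{(2-u)(3-2u)}.
\]
The generator $\psi_2$ is log-concave, and $\psi_2^{-1}\circ\psi_1(t)=\log(1+t)$ is sub-additive. Give all components the same ELS distribution, with shape $1$ and the Pareto baseline used in Example 3.1 of \citet{DK}. Their Theorem 3.15(i) would give $D\ge0$, whereas $D<0$ on $(1/2,1)$.
\end{counterexample}

We turn to two Clayton copulas. When there is no crossing, the order runs in the direction opposite to that in Theorem \ref{gumbel}.

\begin{theorem}\label{clayton}
Let $\psi_1$ and $\psi_2$ be Clayton generators with $\theta_1>\theta_2>0$. If $\rho(-1/\theta_1)>\rho(-1/\theta_2)$, the comparison switches once. Otherwise $D<0$ on $(0,1)$, and $X_{k:n}\le_{st}Y_{k:n}$.
\end{theorem}

\begin{proof}
Put $\alpha_i=1/\theta_i$ and $b_i=1/(u^{-\theta_i}-1)$, so that $\alpha_1<\alpha_2$ and $b_1<b_2$. For the $i$th generator, the variable $V\phi(u)$ in \eqref{h} has the gamma density
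\[
g_i(z)=\frac{b_i^{\alpha_i}}{\Gamma(\alpha_i)}z^{\alpha_i-1}e^{-b_iz}.
\]
Thus $g_1(z)/g_2(z)$ is a positive multiple of $z^{-d}e^{\delta z}$, where $d=\alpha_2-\alpha_1$ and $\delta=b_2-b_1$. Since $u\,\partial_u\log b_i=\theta_i(1+b_i)$,
\[
u\,\partial_ug_i(z)=(1+b_i-B_iz)\,g_i(z),\qquad B_i=\theta_ib_i(1+b_i)>0.
\]
Let $L=g_1-g_2$ and $M=u\,\partial_uL$. We have $\int g_i=1$ and $\int e^{-z}g_i(z)\,dz=u$ for all $u$. So every linear combination $f$ of $L$ and $M$ satisfies
\begin{equation}\label{mom}
\int_0^\infty f(z)\,dz=\int_0^\infty e^{-z}f(z)\,dz=0.
\end{equation}

\emph{Step 1: counting zeros.} For such $f$, put $Tf(x)=\int_0^x(e^{-z}-e^{-x})f(z)\,dz$. By \eqref{mom}, both $Tf(x)$ and $e^x(Tf)'(x)=\int_0^xf$ vanish at $0$ and at $\infty$. Two applications of Rolle's theorem show that, if $Tf$ has $r$ zeros in $(0,\infty)$, then $f$ has at least $r+2$.

The function $L$ has at most two zeros, because $\log(g_1/g_2)$ is strictly convex, and it is positive near $0$. Hence $TL>0$ on $(0,\infty)$. Define $R=TM/TL$. For real $c$,
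\begin{equation}\label{fc}
M-cL=(1+b_1-c-B_1z)\,g_1-(1+b_2-c-B_2z)\,g_2.
\end{equation}
Let $c<1+b_1$. Dividing \eqref{fc} by $g_2$ and applying Lemma \ref{zeros} with $v=\delta z$, we see that $M-cL$ has at most three zeros. So $T(M-cL)$ has at most one zero. That is, $R$ takes each value $c<1+b_1$ at most once.

\emph{Step 2: $R$ is strictly decreasing.} Near $z=0$, the function \eqref{fc} is positive if $c<1+b_1$. If $c=1+b_1$, it equals $-B_1zg_1-(\delta-B_2z)g_2$, which is negative near $0$. Therefore $R(0+)=1+b_1$, and $R<1+b_1$ near $0$. If $R$ reached $1+b_1$ at some positive point, it would take a smaller value twice. Hence $R<1+b_1$ everywhere. So $R$ is continuous, one-to-one and smaller than $R(0+)$, and it must be strictly decreasing.

\emph{Step 3: at most one crossing.} Taylor's formula gives $\beta(w)=\int_0^1\beta''(v)(w-v)_+\,dv$. Put $x_*=-\log w_*$. By \eqref{Sshape},
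\[
D(u)=\int_0^\infty\beta(e^{-z})L(z)\,dz=\int_0^\infty\beta''(e^{-x})e^{-x}\,TL(x)\,dx=I_+(u)-I_-(u),
\]
where $I_+$ and $I_-$ are the integrals of $|\beta''(e^{-x})|e^{-x}TL(x)$ over $(x_*,\infty)$ and $(0,x_*)$, respectively. We have $u\,\partial_uTL=TM=R\cdot TL$. Also $|TM|\le\int|M|$, which is locally bounded in $u$, so we may differentiate under the integrals. Step 2 yields
\[
\frac{uI_+'(u)}{I_+(u)}<R(x_*)<\frac{uI_-'(u)}{I_-(u)}.
\]
Thus $D/I_-=I_+/I_--1$ is strictly decreasing on $(0,1)$.

\emph{Step 4: the endpoints.} We have $1-\beta(e^{-z})\le\binom nkz^k$, with asymptotic equality as $z\downarrow0$. By dominated convergence and the formula for gamma moments,
\[
1-h_i(u)\sim\binom nk(1-u)^k\prod_{j=1}^{k-1}(1+j\theta_i)\qquad\text{as }u\uparrow1.
\]
Hence $D<0$ near $1$. At the other end, \eqref{h} gives
\[
\frac{h_i(u)}u=\sum_{j=m}^nc_j\{j-(j-1)u^{\theta_i}\}^{-\alpha_i}\to\rho(-\alpha_i)\qquad\text{as }u\downarrow0.
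\]
If $\rho(-\alpha_1)>\rho(-\alpha_2)$, then $D>0$ near $0$, and the comparison switches once by Step 3.

Suppose instead that $\rho(-\alpha_1)\le\rho(-\alpha_2)$. As $u\downarrow0$, we have $b_i\to0$ and
\[
\frac{g_i(z)}u=\frac{(1+b_i)^{\alpha_i}}{\Gamma(\alpha_i)}z^{\alpha_i-1}e^{-b_iz}\to\frac{z^{\alpha_i-1}}{\Gamma(\alpha_i)}.
\]
By dominated convergence, $TL(x)/u$ has a positive limit for every sufficiently small $x$. Fatou's lemma gives $\liminf_{u\downarrow0}I_-(u)/u>0$. Hence $\limsup_{u\downarrow0}D(u)/I_-(u)\le0$, and Step 3 shows that $D<0$ on $(0,1)$.
\end{proof}

The remaining three families have integer-valued frailties. This produces many crossings for the median of a large sample.

\begin{theorem}\label{discrete}
In the Ali--Mikhail--Haq, Frank or Joe family, fix a parameter $\theta_2$ and an integer $N\ge1$. Let $\theta_1>\theta_2$ be sufficiently close to $\theta_2$. Then, for $n=2k-1$ and all sufficiently large $k$, the function $D$ has at least $2N-1$ sign changes.
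\end{theorem}

\begin{proof}
Expand $\psi_\theta(t)=\sum_{j\ge1}p_\theta(j)e^{-jt}$. The probabilities $p_\theta(j)$ are positive and continuous in $\theta$. In the three families, $p_\theta(j+1)/p_\theta(j)$ equals
\[
\theta,\qquad (1-e^{-\theta})\frac{j}{j+1},\qquad \frac{j-1/\theta}{j+1},
\]
respectively. Each ratio is strictly increasing in $\theta$. It follows that $P_\theta(j)=\sum_{i\le j}p_\theta(i)$, for $j\ge1$, and $\psi_\theta(t)$, for $t>0$, are strictly decreasing in $\theta$.

Put $u_j(\theta)=\psi_\theta(j^{-1}\log2)$ for $j\ge1$, and $u_0(\theta)=P_\theta(0)=0$. For $n=2k-1\to\infty$, the law of large numbers gives $\beta(w)\to1$ if $w>1/2$ and $\beta(w)\to0$ if $w<1/2$. By \eqref{h},
\[
h_i(u)\to P_{\theta_i}(j)\qquad\text{for }u_j(\theta_i)<u<u_{j+1}(\theta_i).
\]
If $\theta_1$ is close enough to $\theta_2$, then for $1\le j\le N$,
\[
u_j(\theta_1)<u_j(\theta_2)<u_{j+1}(\theta_1),\qquad P_{\theta_2}(j-1)<P_{\theta_1}(j)<P_{\theta_2}(j).
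\]
So $D$ has a positive limit on $(u_j(\theta_1),u_j(\theta_2))$ and a negative limit on $(u_j(\theta_2),u_{j+1}(\theta_1))$. Choose one point in each of these $2N$ intervals. For large $k$, the signs of $D$ at these points alternate.
\end{proof}

\subsection{Heterogeneous case}

Let $\bm\lambda\in(0,\infty)^n$. For $A\subseteq\{1,\dots,n\}$, write $\|\bm\lambda_A\|_\theta=(\sum_{i\in A}\lambda_i^\theta)^{1/\theta}$, and let $\bm\lambda_{-l}$ denote $\bm\lambda$ without its $l$th coordinate. Suppose that $\bm X$ has generator $\psi(t^{1/\theta})$ and marginals $\bar F_i(x)=\psi(\lambda_iH(x))$, where $H$ increases continuously from $0$ to $\infty$. With $y=H(x)$, inclusion--exclusion gives
\begin{equation}\label{ie}
\Prob(X_{k:n}>x)=\sum_{|A|\ge m}d_A\,\psi(y\|\bm\lambda_A\|_\theta),\qquad d_A=(-1)^{|A|-m}\binom{|A|-1}{m-1}.
\end{equation}
The counterpart of \eqref{rho} is $r(\bm\lambda,\theta)=\sum_{|A|\ge m}d_A\|\bm\lambda_A\|_\theta$. For $k=2$, it equals $\sum_l\|\bm\lambda_{-l}\|_\theta-(n-1)\|\bm\lambda\|_\theta$.

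The choice $\psi(t)=e^{-t}$ gives proportional hazards under a Gumbel copula. This includes ELS components with a Weibull baseline, shape $1$, a common location and arbitrary scales. The next theorem covers this choice, as well as any Clayton generator $\psi$.

\begin{theorem}\label{failsafe}
Let $k=2$, and let $\log|\psi'(e^s)|$ be strictly concave in $s$. Suppose that $\bm X$ and $\bm Y$ both have marginals $\psi(\lambda_iH(x))$, and have generators $\psi(t^{1/\theta_1})$ and $\psi(t^{1/\theta_2})$ with $\theta_1>\theta_2\ge1$.
\begin{itemize}
\item[(i)] As a function of $y=H(x)\in(0,\infty)$, the difference $\Prob(X_{2:n}>x)-\Prob(Y_{2:n}>x)$ has at most one zero. If it has one, it is negative before the zero and positive after it.
\item[(ii)] If $\psi(t)=e^{-t}$, the zero exists if and only if $r(\bm\lambda,\theta_1)>r(\bm\lambda,\theta_2)$. Otherwise $X_{2:n}\ge_{st}Y_{2:n}$.
\end{itemize}
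\end{theorem}

\begin{proof}
We have $\psi(yc)=y\int_c^\infty|\psi'(yz)|\,dz$. By \eqref{ie}, the difference equals $\Delta(y)=y\int_0^\infty|\psi'(yz)|W(z)\,dz$, where $W=W_{\theta_1}-W_{\theta_2}$ and
\[
W_\theta(z)=\sum_{l=1}^n\mathbf 1\{\|\bm\lambda_{-l}\|_\theta\le z\}-(n-1)\,\mathbf 1\{\|\bm\lambda\|_\theta\le z\}.
\]
As $n\ge3$, all these norms are strictly decreasing in $\theta$. So $W\ge0$ for $z<\|\bm\lambda\|_{\theta_1}$, and $W\ge1$ just to the right of $\min_l\|\bm\lambda_{-l}\|_{\theta_1}$. For $\|\bm\lambda\|_{\theta_1}\le z<\|\bm\lambda\|_{\theta_2}$,
\[
W(z)=1-\#\{l:\|\bm\lambda_{-l}\|_{\theta_2}\le z\},
\]
which is decreasing. For larger $z$, $W(z)=0$. Hence there is $z_0>0$ with $W\ge0$ on $(0,z_0)$ and $W\le0$ on $(z_0,\infty)$.

By the concavity assumption, $\psi'(yz)/\psi'(yz_0)$ is strictly increasing in $y$ if $z<z_0$, and strictly decreasing if $z>z_0$. Therefore
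\[
\frac{\Delta(y)}{y|\psi'(yz_0)|}=\int_0^\infty\frac{\psi'(yz)}{\psi'(yz_0)}\,W(z)\,dz
\]
is strictly increasing, which proves (i). If $\psi(t)=e^{-t}$, this integral tends to $\infty$ as $y\to\infty$. As $y\downarrow0$, it tends to $\int W=r(\bm\lambda,\theta_2)-r(\bm\lambda,\theta_1)$. This proves (ii).
\end{proof}

Finally, we let the generator and the scale parameters change together, as \citet{DK} do. Theorem 2 of \citet{Yu} states that $Z\le_*Z'$ whenever $Z'$ is the $k$th order statistic of $n$ independent exponential variables with arbitrary rates. Under a Gumbel copula, the corresponding statement holds for strong dependence and fails for weak dependence.

\begin{theorem}\label{threshold}
Let $\bm X$ have a Gumbel generator with parameter $\theta_1$ and exponential marginals with rates $\lambda_1,\dots,\lambda_n$. Let $\bm Y$ have a Gumbel generator with parameter $\theta_2$ and exponential marginals with a common rate $\gamma$.
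\begin{itemize}
\item[(i)] If $\theta_1\ge2$ and $1\le\theta_2\le\theta_1$, then $Y_{k:n}\le_*X_{k:n}$. In this case, $Y_{k:n}\le_{st}X_{k:n}$ if and only if $r(\bm\lambda,\theta_1)\le\gamma\rho(1/\theta_2)$.
\item[(ii)] If $1<\theta_1=\theta_2<2$, then $Y_{k:n}\le_*X_{k:n}$ fails for some $n$, $k$ and $\bm\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $a=1/\theta_1$. We may take $X_i=(E_i/V_a)^a/\lambda_i$, with $V_a$ independent of the $E_i$. Then $X_{k:n}=(Z'/V_a)^a$, where $Z'$ is the $k$th order statistic of independent exponential variables with rates $\lambda_i^{\theta_1}$.

(i) Yu's theorem and Lemmas \ref{closure} and \ref{simon} give $(Z/V_a)^a\le_*X_{k:n}$. The variable on the left is the $k$th order statistic for parameter $\theta_1$ and unit rates. By Theorem \ref{gumbel}(i), or trivially if $\theta_2=\theta_1$, it dominates $Y_{k:n}$ in the star order. Hence the ratio of the quantile function of $X_{k:n}$ to that of $Y_{k:n}$ is increasing.

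By \eqref{ie}, the density of $X_{k:n}$ at zero is $r(\bm\lambda,\theta_1)=\E (Z')^{-a}/\Gamma(1-a)>0$. The density of $Y_{k:n}$ at zero is $\gamma\rho(1/\theta_2)$. So the infimum of the quantile ratio is $\gamma\rho(1/\theta_2)/r(\bm\lambda,\theta_1)$. The usual stochastic order holds exactly when this infimum is at least $1$.

(ii) Suppose that the star order always holds. Take $k=n-1$, so that $Z$ is distributed as $Z_n=\sum_{j=2}^nE_j/j$. Fix $3\le l<n$, keep $l$ rates equal to $1$, and let the others tend to infinity. Then $Z'$ converges in law to $Z_l$. The star order passes to the limits in this proof, since the limiting distribution functions are continuous and strictly increasing on $(0,\infty)$. Thus $Z_n/V_a\le_*Z_l/V_a$.

Write $Z_l/\E Z_l=1+\zeta_l$ and $\varepsilon_l=\E\zeta_l^2$. We have $\E Z_l\to\infty$, while the variance and the fourth central moment of $Z_l$ converge to finite positive limits. Hence $\varepsilon_l\to0$ and $\E|\zeta_l|^3=o(\varepsilon_l)$. Rescaling and letting $n\to\infty$, we obtain
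\begin{equation}\label{limit}
1/V_a\le_*(1+\zeta_l)/V_a\qquad\text{for all }l\ge3.
\end{equation}
Let $F$ be the distribution function of $-\log V_a$. The map $s\mapsto F(x-\log(1+s))$ is smooth and bounded on $(-1,\infty)$. It therefore differs from its quadratic Taylor polynomial at $0$ by at most $C|s|^3$ on that whole interval, uniformly for $x$ in a compact set. As $\E\zeta_l=0$, the distribution function of $\log(1+\zeta_l)-\log V_a$ is
\[
F_l(x)=F(x)+\tfrac12\varepsilon_l\{F'(x)+F''(x)\}+o(\varepsilon_l),
\]
locally uniformly in $x$. Since $F'>0$, inversion gives
\[
F_l^{-1}(F(x))-x=-\tfrac12\varepsilon_l\Big(1+\frac{F''(x)}{F'(x)}\Big)+o(\varepsilon_l).
\]
By \eqref{limit}, the left side is increasing in $x$. Dividing by $\varepsilon_l$ and letting $l\to\infty$ shows that $F''/F'$ is decreasing. So $q_a(x)=F'(-x)$ is log-concave. This contradicts Lemma \ref{simon}, because $a>1/2$.
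\end{proof}

\section{Applications}

We first give two consequences for system reliability.
\begin{itemize}
\item Suppose that identical components with a Clayton or Gumbel dependence are wrongly treated as independent. By Theorems \ref{gumbel} and \ref{indep}, for every $2\le k\le n-1$ the system reliability is overstated before a single time and understated after it. That time is the solution of $\bar F(x)=u_*$, and $u_*$ does not depend on the marginal distribution.
\item In the settings of Theorems \ref{gumbel}, \ref{indep}, \ref{clayton} and \ref{failsafe}, one evaluation settles a whole range of mission times. Suppose that the more dependent system is at least as reliable at some time at which the component reliabilities lie in $(0,1)$. Then it is at least as reliable at every later time.
\end{itemize}

For second-price reverse auctions, \citet{DK} asked how dependence among the bids affects the payment. In general there is no answer in the usual stochastic order. For Gumbel dependence and decreasing hazard rates, there is one in the increasing convex order.

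\begin{corollary}\label{auction}
Let $n\ge4$. Suppose that all bids have a common distribution with a decreasing hazard rate on its support $[x_0,\infty)$. If $\bm X$ and $\bm Y$ have Gumbel generators with $\theta_1>\theta_2\ge1$, then $Y_{2:n}\le_{icx}X_{2:n}$. This can fail for $n=3$.
\end{corollary}

\begin{proof}
For standard exponential marginals and $a=1/\theta$, the mean payment is $\rho(-a)$, and
\[
\frac{d}{da}\rho(-a)=n^{-a}(n-1)\log n-(n-1)^{-a}\,n\log(n-1).
\]
For $n\ge4$, this is negative because $(n-1)^n>n^{n-1}$. So the difference of the survival functions has a positive integral. By Theorem \ref{gumbel}, the difference is either positive, or negative and then positive. All its upper tail integrals are therefore nonnegative, which is the increasing convex order.

A general marginal is obtained by applying the inverse of its cumulative hazard function. That map is increasing and convex, so it preserves the order. For $n=3$, the derivative is positive for small $a$, and the means are then ordered the other way.
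\end{proof}

Under these assumptions, every risk-neutral or risk-averse buyer prefers less dependent bids.

The crossing results also apply when the Archimedean copula joins the distribution functions instead of the survival functions. For identical marginals $F$, one then has $\Prob(X_{n-k+1:n}\le x)=h(F(x))$, with $h$ as in \eqref{h}. In the same way, Theorem \ref{failsafe} with $y=-\log F(x)$ applies to the second-highest bid under a Gumbel copula with marginals $F^{\lambda_i}$. These are ELS marginals with any baseline, a common location and scale, and arbitrary shapes.

\section{Conclusion}

Stronger Archimedean dependence need not make an intermediate order statistic stochastically larger or smaller. For identically distributed components in the Clayton and Gumbel families, its effect changes sign at most once, and the function $\rho$ decides whether it does. In the Ali--Mikhail--Haq, Frank and Joe families, no bound on the number of sign changes holds for all $k$, $n$ and parameter pairs. For heterogeneous exponential components under Gumbel copulas, the bound of one crossing holds for the fail-safe system. Yu's star ordering holds for all $k$ and $n$ under a common Gumbel copula exactly when $\theta=1$ or $\theta\ge2$.

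Two questions are not settled here. The first is whether the Ali--Mikhail--Haq, Frank and Joe families allow more than one crossing when $k=2$. The second is whether Theorem \ref{failsafe} extends to $k\ge3$.

\end{document}
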